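# The central path of a totally nonnegative linear program has quasi-polynomially many straight pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strictly feasible linear programs whose $m\times n$ constraint matrix has nonnegative maximal minors, up to the order and signs of its columns. Let $d=\min(m,n-m)$. We prove that the central path can be cut into $n^{4\log_2 d+O(1)}$ pieces, on each of which every slack is either constant or proportional to the path parameter, within a factor $8n^2$. Consequently a known interior point method, started near the path, identifies the optimal partition in $n^{4\log_2 d+O(1)}$ iterations. These bounds hold for arbitrary real data and involve no condition number. An example shows that the exponent in the number of pieces must grow like $\log d$.

## 1 The central path

Let $A$ be a real $m\times n$ matrix of rank $m$, where $1\le m<n$. We consider the linear program

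$$\text{minimize } b^Ty\quad\text{subject to } A^Ty-s=c,\ \ s\ge 0, \tag{1}$$

together with its dual

$$\text{maximize } c^Tx\quad\text{subject to } Ax=b,\ \ x\ge 0. \tag{2}$$

We assume that they are *strictly feasible*: there are feasible points with $s>0$ and $x>0$. For each $\mu>0$ there is then exactly one feasible pair with $x_i(\mu)s_i(\mu)=\mu$ for all $i$. These pairs form the *central path*. Its limit as $\mu\to0^+$ is a strictly complementary optimal pair $(x^*,s^*)$. The set $I=\{i:s_i^*=0\}$ and its complement form the *optimal partition*.

Near the end of the path, the slacks indexed by $I$ shrink in proportion to $\mu$ and the others hardly move. Earlier stretches can show the same behavior with a different set in place of $I$. How many such stretches can precede the final one?

Vavasis and Ye [14] gave a test for recognizing $I$. Suppose the sorted slacks have a gap of ratio greater than $(\bar\chi_A+1)\sqrt n$, where $\bar\chi_A$ is a condition number of $A$. Let $J$ index the slacks below the gap. They proved that $J\subset I$ if the corresponding columns are independent, and that $I\subset J$ if they span. They observed that this would give an algorithm, but for sets $J$ of neither kind. Their layered-step method [15] deals with such sets. Its iteration bound is polynomial in $n$ and $\log\bar\chi_A$, and a later refinement [5] allows the best column scaling of $A$.

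The troublesome sets are absent exactly when every $m$ columns are independent. This is the Haar condition of approximation theory, and the classical matrices satisfying it have all their maximal minors positive. For these matrices the obstacle is the size of $\bar\chi_A$. Already for the $2\times4$ Vandermonde matrix with nodes $0,\delta,1,2$, it tends to infinity as $\delta\to0$, however the columns are scaled. We show that the signs of the minors alone control the path.

Call $A$ *admissible* if, after permuting its columns and negating some of them, all its $m\times m$ minors are nonnegative. Zero minors are allowed. The class contains every totally nonnegative matrix of full row rank, and every totally nonnegative matrix with an identity matrix appended. It contains the matrix of any problem in which a function from a Chebyshev system or a spline space is bounded above or below at finitely many points that determine it [9]. No assumption is made on the form of $b$ or $c$.

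In Section 4 we prove that for admissible $A$ the path consists of $n^{4\log_2d+O(1)}$ stretches, where $d=\min(m,n-m)$. Allamigeon, Dadush, Loho, Natura and Végh [2] have an interior point method whose iteration count is governed by this kind of quantity, which they call straight line complexity. We therefore obtain the same bound for their method.

Some hypothesis on $A$ is needed, since general central paths can have exponentially many stretches [1]. The general upper bound in [2] is $\binom nm$ times a polynomial. Polynomial bounds free of condition numbers are known when $A$ has at most two nonzeros per column [6]. We know of no earlier bound for all admissible matrices that is subexponential in $n$ and independent of their entries. A recent preprint [16] announces a strongly polynomial algorithm for general linear programming. Our results concern the shape of the central path, and they neither use nor follow from the existence of such an algorithm.

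As in [1], we replace real numbers by power series and study their leading exponents. The slacks then fall into groups that move together. By a theorem of Ardila, Rincón and Williams [3], the groups form a noncrossing partition. The main new step is a sign-pattern argument (Lemma 3), which shows that a group that has changed never returns with the same sign pattern. At any moment half of the groups come from a list of polynomial size. Cutting the path polynomially many times therefore freezes half of them, and we repeat. This last step is reminiscent of tree contraction [11].

## 2 Nonnegative subspaces

Let $E$ be a finite ordered set. A subspace $W\subset\mathbb R^E$ is *nonnegative* if it is the row space of a full-rank matrix whose maximal minors are all nonnegative. It is *positive* if these minors are all positive. The zero subspace counts as nonnegative. A subspace is *admissible* if it becomes nonnegative after coordinates are permuted and negated.

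For a vector $w$ without zero entries, $\operatorname{var}(w)$ is its number of sign changes. We need two known theorems. The first goes back to Gantmacher and Krein.

**Theorem 1 ([8, 10])** *Let $W$ be nonnegative of dimension $k$. Then $W^\perp$ becomes nonnegative when every second coordinate is negated. If $w\in W$ has no zero entries, then $\operatorname{var}(w)\le k-1$. If $z\in W^\perp$ has no zero entries, then $\operatorname{var}(z)\ge k$.*

Thus both the row space and the nullspace of an admissible matrix are admissible.

**Theorem 2 ([12])** *Let $1\le d<n$. The positive $d$-dimensional subspaces of $\mathbb R^n$ are dense among the nonnegative ones. They are the row spaces of a $d\times n$ polynomial matrix $M(a)$, as $a$ ranges over $\mathbb R_{>0}^{d(n-d)}$. Each maximal minor of $M(a)$ is a sum of at least one and at most $2^{n^2/2}$ monomials in $a$, each with coefficient one.*

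The monomials correspond to families of disjoint paths in a grid with $2d(n-d)\le n^2/2$ edges, which gives the stated count.

For $J\subset E$, let $\tilde J$ be its complement. We write $W|_J$ for the projection of $W$ to $\mathbb R^J$. We write $W[J]$ for the vectors of $W$ that vanish on $\tilde J$, regarded as vectors in $\mathbb R^J$.

A subspace is *connected* if it is not a direct sum over a nontrivial partition of its coordinates. Every $W$ is uniquely a direct sum of connected spaces $W_Q\subset\mathbb R^Q$. The sets $Q$ are its *components*; they are the components of its matroid. A *basis set* of $W$ is a set of coordinates onto which $W$ projects bijectively.

The next lemma collects standard facts. Part (d) is from [3].

**Lemma 1** *Let $W\subset\mathbb R^E$ be nonnegative of dimension $k$.*

*(a) Moving the first coordinate to the end and multiplying it by $(-1)^{k-1}$ preserves nonnegativity.*

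*(b) Suppose $W=W_Q\oplus W_{\tilde Q}$, and let $B$ be a basis set of $W_{\tilde Q}$. Then $W_Q$ becomes nonnegative when each coordinate $j$ is multiplied by $\epsilon_j=(-1)^{|\{i\in B:\,i<j\}|}$. In particular, if $Q$ is an interval of $E$, then $W_Q$ is nonnegative.*

*(c) For every $J\subset E$, the space $W|_J\oplus W[\tilde J]$ is nonnegative of dimension $k$.*

*(d) The components of $W$ do not cross. That is, there are no $i<j<i'<j'$ with $i,i'$ in one component and $j,j'$ in another.*

PROOF. Part (a) holds because moving a column past $k-1$ others multiplies a determinant by $(-1)^{k-1}$.

For (b), the minor of $W$ on $C\cup B$, where $C\subset Q$, equals the minor of $W_Q$ on $C$, times $\prod_{j\in C}\epsilon_j$, times a nonzero constant.

For (c), multiply the coordinates in $\tilde J$ by $\delta>0$. This preserves nonnegativity, and the resulting spaces converge to $W|_J\oplus W[\tilde J]$ as $\delta\to0$.

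For (d), suppose such indices exist. Two elements of a connected matroid can be exchanged in a suitable basis. Hence there is a set $S$ that is completed to a basis set by each of the pairs $ij$, $i'j'$, $ij'$ and $ji'$. The pair $ii'$ does not complete it, since that takes too many elements from one component. Writing $\Delta$ for the minors, we contradict the Plücker relation

$$\Delta(Sii')\Delta(Sjj')=\Delta(Sij)\Delta(Si'j')+\Delta(Sij')\Delta(Sji').\qquad∎$$

Let $\sigma\in\{\pm1\}^Q$ and $p\in Q$. We say that $W\subset\mathbb R^Q$ is *pinned at $p$ with signs $\sigma$* if the following two conditions hold.

- Some $w\in W$ has sign vector $\sigma$.
- If $|Q|\ge2$, some $z\in W^\perp$ has sign $-\sigma_p$ at $p$ and sign $\sigma_j$ at every $j\ne p$.

For vectors of $W$ with signs $\sigma$, a bound on coordinate $p$ then bounds all the other coordinates.

**Lemma 2** *A pinned space $W$ is connected. If it is also nonnegative and $p$ is the first index, then $\dim W=\operatorname{var}(\sigma)+1$.*

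PROOF. We may assume $|Q|\ge2$. Suppose $W$ has a summand on a nonempty set of coordinates not containing $p$. The part of $w$ on this set lies in $W$ and has positive inner product with $z$, which is impossible.

If $p$ is first, then $\operatorname{var}(z)\le\operatorname{var}(\sigma)+1$. Theorem 1 gives $\operatorname{var}(\sigma)+1\le\dim W\le\operatorname{var}(z)$. ∎

**Lemma 3** *Let $W,W'\subset\mathbb R^Q$ be nonnegative, and let both be pinned at the first index $p$ with the same signs $\sigma$. Suppose that $p\in J\subset Q$ and*

$$W|_J\subset W'[J]. \tag{3}$$

*Then $J=Q$ and $W=W'$.*

PROOF. By Lemma 2, $W$ and $W'$ have the same dimension. It is therefore enough to show that $\tilde J$ is empty. Suppose it is not. Let $w,z$ and $w',z'$ be the vectors witnessing that $W$ and $W'$ are pinned. Put

$$X=W|_J,\qquad Y=W[\tilde J],\qquad X'=W'[J],\qquad Y'=W'|_{\tilde J}.$$

By Lemma 1(c), $X\oplus Y$ and $X'\oplus Y'$ are nonnegative and have the same dimension. Since $X\subset X'$,

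$$\dim Y\ge\dim Y'. \tag{4}$$

We have $w_J\in X\subset X'$ and $z'_J\in (X')^\perp\subset X^\perp$. Thus $X$ and $X'$ are both pinned, and hence connected. So $J$ is a component of both direct sums.

Since $J$ contains the first index, Lemma 1(d) shows that every other component lies in a single maximal interval $K$ of $\tilde J$. Consequently

$$Y=\bigoplus_K Y_K,\qquad Y'=\bigoplus_K Y'_K,$$

and all these summands are nonnegative by Lemma 1(b).

Fix $K$. The vector $z_K$ is orthogonal to $Y_K$, and the vector $w'_K$ belongs to $Y'_K$. Both have sign vector $\sigma_K$, because $p\notin K$. By Theorem 1,

$$\dim Y_K\le\operatorname{var}(\sigma_K)\le\dim Y'_K-1.$$

Summing over $K$ contradicts (4). ∎

## 3 The leading exponents

Let $\mathbb F$ be the field of Hahn series in an infinitely large parameter $t$, with real coefficients and real exponents. It is ordered by the sign of the leading coefficient. Write $\deg$ for the leading exponent, with $\deg0=-\infty$. The *residue* of an element of degree at most zero is its coefficient of $t^0$. Taking residues preserves sums, products and weak inequalities. Linear programming duality holds over $\mathbb F$, as it does over any ordered field.

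Let $V\subset\mathbb F^n$ be a positive subspace of dimension $d$, where $1\le d<n$, with minors $\Delta(C)$. Let $\Gamma$ be the countable additive group generated by the numbers $\deg\Delta(C)$.

For each index $j$ and sign $\tau$ we are given a *bound* $\rho_j^\tau(\lambda)$, a function of a real parameter $\lambda$. It is either *fixed*, equal to $\beta_j^\tau$, or *rising*, equal to $\beta_j^\tau+\lambda$. We assume that the $2n$ real constants $\beta_j^\tau$ are distinct modulo $\Gamma$. Define

$$\mathcal P(\lambda)=\{v\in V:\ \tau v_j\le t^{\rho_j^\tau(\lambda)}\text{ for all }j,\tau\},\qquad H_j(\lambda)=\deg\max_{v\in\mathcal P(\lambda)}|v_j|.$$

Each $H_j(\lambda)$ is finite. For $\lambda<\lambda'$ we have $\mathcal P(\lambda)\subset\mathcal P(\lambda')\subset t^{\lambda'-\lambda}\mathcal P(\lambda)$, so

$$0\le H_j(\lambda')-H_j(\lambda)\le\lambda'-\lambda. \tag{5}$$

In particular, each difference $H_j-\rho_j^\tau$ is continuous and monotone. After removing at most $4n$ points from the real line, we are left with at most $4n+1$ intervals on which all these differences have constant sign. We call these intervals *epochs*.

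Fix an epoch. A bound is *tight* if $\rho_j^\tau=H_j$ there, and *low* if $\rho_j^\tau<H_j$. The two bounds of an index cannot both be low. Let $E$ be the set of indices having a tight or low bound. An index with a tight bound is a *pin*.

Call $\lambda$ *generic* if the numbers $\rho_j^\tau(\lambda)$ are distinct modulo $\Gamma$. All but countably many $\lambda$ are generic. Let $\Lambda$ be the set of generic values in the epoch. Since $\Lambda$ is nonempty, a pin has just one tight bound, and we call the pin fixed or rising accordingly.

For a pin $p$, let $\sigma_p$ be the sign $\tau$ of its tight bound. For any other $j\in E$, let $\sigma_j$ be the opposite of the sign of its low bound.

**Lemma 4** *There are $d$-dimensional subspaces $W(\lambda)\subset\mathbb R^E$, for $\lambda\in\Lambda$, with the following properties.*

*(i) $W(\lambda)$ is nonnegative. Each component $Q$ contains exactly one pin, and $W_Q(\lambda)$ is pinned there with signs $\sigma_Q$.*

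*(ii) Let $\lambda<\lambda'$. Let $J_0$ and $J_1$ be the sets of $j\in E$ for which the first and the second inequality in (5), respectively, is an equality. Then*

$$W(\lambda)|_{J_0}\subset W(\lambda')[J_0],\qquad W(\lambda')|_{J_1}\subset W(\lambda)[J_1].$$

*(iii) If $j$ is in the component of the pin $p$, then $H_j(\lambda)-H_p(\lambda)\in\Gamma$.*

PROOF. Fix $\lambda\in\Lambda$. For $v\in V$ with $\deg v_j\le H_j$ for all $j$, let $\bar v\in\mathbb R^n$ be the vector of residues of $t^{-H_j}v_j$. Let $\bar V$ be the space of all such $\bar v$.

Choose a $d$-set $C$ maximizing $\deg\Delta(C)-\sum_{j\in C}H_j$. Represent the rescaled space $\operatorname{diag}(t^{-H_j})V$ by the matrix with the identity in columns $C$. Its maximal minors are positive and have degree at most zero. Hence its entries have degree at most zero, and the rows of its residue matrix form a basis of $\bar V$. So $\bar V$ is nonnegative of dimension $d$.

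A nonzero entry in row $i\in C$ and column $j$ has degree congruent to $H_i-H_j$ modulo $\Gamma$. Its residue therefore vanishes unless $H_i\equiv H_j$. Thus $\bar V$ is a direct sum over the *classes* of indices with congruent values of $H$.

Consider the following inequalities for $w\in\bar V$:

$$\tau w_j\le1\ \text{ if $\rho_j^\tau$ is tight},\qquad \tau w_j\le0\ \text{ if $\rho_j^\tau$ is low}. \tag{6}$$

They hold for $\bar v$ whenever $v\in\mathcal P(\lambda)$. For each $j$ there is such a vector with $\bar v_j\ne0$. The average $w^\circ$ of these $n$ vectors and the zero vector satisfies every inequality in (6) strictly.

Conversely, if $\bar v$ satisfies (6) strictly, then $v\in\mathcal P(\lambda)$. In that case $|\bar v_j|$ is at most the leading coefficient of the maximum defining $H_j$. Hence the strict solutions form a bounded set, and so does their closure, which is the solution set of (6). It follows that the homogeneous version of (6) has only the zero solution in $\bar V$.

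This has two consequences. First, every class contains a pin. Otherwise, take a solution of (6) that is nonzero on the class; its part on that class would solve the homogeneous system. By genericity, a class contains only one pin. Second, the projection of $\bar V$ to $E$ is injective. We define $W(\lambda)=\bar V|_E$. It is nonnegative, has dimension $d$, and is a direct sum over the intersections $Q$ of the classes with $E$.

We check that each $W_Q(\lambda)$ is pinned at its pin $p$. If $Q=\{p\}$, this space is $\mathbb R$ and there is nothing to prove. Otherwise, Stiemke's theorem of the alternative gives a strictly positive combination of the left sides of (6) belonging to $Q$ that vanishes on $W_Q(\lambda)$. Collecting terms, we obtain

$$\alpha_p\sigma_pw_p=\sum_{j\in Q\setminus\{p\}}\alpha_j\sigma_jw_j\qquad\text{for all }w\in W_Q(\lambda),$$

with $\alpha_j>0$ for $j\neq p$. The right side is positive at $w^\circ$. If $p$ has no low bound, then $\alpha_p>0$. If it has one, then $\sigma_pw_p^\circ>0$. In either case both of these quantities must be positive. So $W_Q(\lambda)$ is pinned. By Lemma 2 the sets $Q$ are the components, which proves (i) and (iii).

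For (ii), suppose $\deg v_j\le H_j(\lambda)$ for all $j$. By (5), the same inequalities hold at $\lambda'$. The residue vector of $v$ at $\lambda'$ is its residue vector at $\lambda$, with a zero in each position where $H_j$ has increased. This gives the first inclusion. For the second, start with a vector $v$ at $\lambda'$ and use $t^{\lambda-\lambda'}v$ at $\lambda$. ∎

The next two lemmas apply to any family of subspaces that has properties (i) and (ii), with a subset of $E$ as ground set, any fixed sign vector, and a subset of $\Lambda$ as parameter set. We keep the names $E$, $\sigma$ and $\Lambda$ for these.

Let $Q$ be a component of $W(\lambda)$ with pin $p$. Order $Q$ cyclically, starting from $p$. Parts (b) and (a) of Lemma 1 provide a sign vector $\epsilon\in\{\pm1\}^Q$ such that $\operatorname{diag}(\epsilon)W_Q(\lambda)$ is nonnegative in this order. Choose one such vector by that construction, and normalize it by $\epsilon_p=1$. We call $(Q,\epsilon)$ the *type* of the component.

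**Lemma 5** *Suppose the same type $(Q,\epsilon)$ occurs at $\lambda<\lambda'$. Then for every $\lambda''\in\Lambda\cap[\lambda,\lambda']$, the set $Q$ is a component of $W(\lambda'')$, and $W_Q(\lambda'')=W_Q(\lambda)$.*

PROOF. Suppose first that the pin $p$ of $Q$ is fixed. Put $J=J_0\cap Q$, so that $p\in J$. Property (ii) gives $W_Q(\lambda)|_J\subset W_Q(\lambda')[J]$. Multiply the coordinates by $\epsilon$ and start the order at $p$. Lemma 3 then applies, and shows that $J=Q$ and $W_Q(\lambda)=W_Q(\lambda')$.

By (5), each $H_j$ with $j\in Q$ is constant on $[\lambda,\lambda']$. Applying (ii) to the pairs $\lambda,\lambda''$ and $\lambda'',\lambda'$ gives

$$W_Q(\lambda)\subset W(\lambda'')[Q]\subset W(\lambda'')|_Q\subset W_Q(\lambda').$$

All four spaces are therefore equal. Equality of the middle two says that $W(\lambda'')$ has a summand on $Q$. This summand is connected, so $Q$ is a component.

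If $p$ is rising, use $J_1$ and the functions $H_j-\lambda$, and exchange the roles of $\lambda$ and $\lambda'$. ∎

**Lemma 6** *If there are $k\ge1$ pins, then $\Lambda$ can be divided into at most $(3n^4)^{\log_2k}$ order intervals, on each of which the partition of $E$ into components is constant.*

PROOF. We use induction on $k$. For $k=1$ there is only one component. Let $k\ge2$, and arrange $E$ on a circle. Each component is a union of maximal arcs. Call it *simple* if it has at most two arcs.

A noncrossing partition into $k\ge2$ parts has at most $2k-2$ arcs in total. This is clear for $k=2$. For larger $k$, some part is a single arc, and deleting it lowers the total by at most two. If $l$ components are not simple, then $3l+(k-l)\le2k-2$. Hence $l<k/2$ at every $\lambda\in\Lambda$.

Next we count the types of simple components. There are at most $2\binom n2+2\binom n4$ choices of $Q$. Cut its arcs at the beginning of $E$ and just before the pin. This leaves at most four pieces, and $\epsilon$ is constant on each by its construction. There are thus at most eight choices of $\epsilon$. The number of types is at most $16\left(\binom n2+\binom n4\right)\le n^4$.

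For each of these types that occurs, take the smallest order interval of $\Lambda$ containing all its occurrences. The ends of these intervals cut $\Lambda$ into at most $2n^4+1\le3n^4$ order intervals. Let $\Lambda'$ be one of them, and pick $\lambda\in\Lambda'$. By Lemma 5, every simple component at $\lambda$ remains a component, with an unchanged summand, throughout $\Lambda'$.

Delete these components from $E$. Their direct sum does not depend on the parameter in $\Lambda'$. So Lemma 1(b) gives a single change of signs that makes the remaining summand nonnegative throughout $\Lambda'$. Make the same change in $\sigma$. The remaining family has properties (i) and (ii), and fewer than $k/2$ pins. If it is empty, $\Lambda'$ needs no further division. Otherwise the induction hypothesis applies. In either case $\Lambda'$ contributes at most $(3n^4)^{\log_2k-1}$ intervals. ∎

From now on, put

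$$T(n,d)=(4n+1)(3n^4)^{\log_2d}=O(n^{4\log_2d+3}).$$

**Theorem 3** *On any interval where $H_1>\rho_1^-$, the function $H_1$ is piecewise linear with at most $T(n,d)$ pieces, each of slope $0$ or $1$.*

PROOF. In every epoch meeting this interval, $1\in E$. Each component has positive dimension, so there are at most $d$ pins. Lemma 6 therefore divides the interval into at most $T(n,d)$ subintervals, on each of which index $1$ lies in the component of one pin $p$ for all generic $\lambda$.

On such a subinterval the continuous function $H_1-H_p$ takes only countably many values, by Lemma 4(iii). Hence it is constant. Finally, $H_p$ coincides with a bound, which has slope $0$ or $1$. ∎

## 4 The main results

We now return to real data. A positive function *varies by a factor at most $R$* on an interval if its supremum there is at most $R$ times its infimum. The passage from positive real subspaces to power series in the following proof uses the parametrization of Theorem 2 in the manner of Speyer and Williams [13].

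**Lemma 7** *Let $V\subset\mathbb R^n$ be admissible of dimension $d$, where $1\le d<n$. Let each of the functions $r_j^\pm(g)$ be either a constant in $[0,\infty]$ or a positive multiple of $g$. Fix an index $i$, and suppose that*

$$F(g)=\sup\{v_i:\ v\in V,\ -r_j^-(g)\le v_j\le r_j^+(g)\text{ for all }j\}$$

*is positive and finite for $g>0$. Then $(0,\infty)$ can be divided into $O(n^2T(n,d))$ intervals, on each of which $F(g)$ or $F(g)/g$ varies by a factor at most $2$.*

PROOF. The function $F$ is continuous and piecewise linear, with finitely many pieces. It is nondecreasing, and $F(g)/g$ is nonincreasing. Put $R=4^{n^2}$. Call $g_1<\dots<g_l$ a *chain* if

$$R<\frac{F(g_{k+1})}{F(g_k)}<\frac1R\cdot\frac{g_{k+1}}{g_k}\qquad(1\le k<l). \tag{7}$$

We first show that every chain has $l\le T(n,d)$.

By admissibility and Lemma 1(a), we may assume that $V$ is nonnegative and $i=1$. Negating a coordinate exchanges its two bounds. The objective coordinate need not be negated, because $V=-V$.

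The finitely many strict inequalities (7) survive the following changes, made in order. First replace the infinite bounds by a sufficiently large constant. Then replace the zero bounds by a sufficiently small positive constant. Each box is now compact and has the origin in its interior, so $F(g_k)$ depends continuously on $V$. By Theorem 2 we may therefore take $V$ to be the positive row space of some $M(a)$.

For $C=\{j_1<\dots<j_d\}\subset\{2,\dots,n\}$, let $C_h=(C\setminus\{j_h\})\cup\{1\}$. By Cramer's rule, every $v\in V$ satisfies

$$v_1=\sum_{h=1}^d(-1)^{h-1}\frac{\Delta(C_h)}{\Delta(C)}\,v_{j_h}.$$

Apart from $v_1=v_1$, these are the only representations of $v_1$ by linearly independent coordinates. Linear programming duality therefore gives

$$F=\min\left\{r_1^+,\ \min_C\sum_{h=1}^d\frac{\Delta(C_h)}{\Delta(C)}\,r_{j_h}^{(-1)^{h-1}}\right\}. \tag{8}$$

This formula is also valid over $\mathbb F$.

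Form a problem over $\mathbb F$ as follows. Replace each parameter $a_e$ by $t^{\log_2a_e}$, and take $\rho_j^\tau(\lambda)=\log_2r_j^\tau(2^\lambda)$. Perturb the constants $\beta_j^\tau$ by less than $1$ so that they are distinct modulo $\Gamma$. Let $U(\lambda)$ be the degree of the maximum of $v_1$ over $\mathcal P(\lambda)$.

By Theorem 2, the base-two logarithm of each real minor exceeds the degree of the corresponding series minor by an amount in $[0,n^2/2]$. There is no subtraction in (8). Hence

$$|\log_2F(2^\lambda)-U(\lambda)|\le n^2/2+\log_2d+1\le n^2. \tag{9}$$

Put $\lambda_k=\log_2g_k$. The lower bound on $v_1$ does not appear in (8). We may thus choose $\rho_1^-$ below $U$ on $[\lambda_1,\lambda_l]$, keeping the constants distinct modulo $\Gamma$. Then $H_1=U$ on this interval, and Theorem 3 applies. From (7) and (9),

$$0<U(\lambda_{k+1})-U(\lambda_k)<\lambda_{k+1}-\lambda_k.$$

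So $U$ has a breakpoint strictly between any two consecutive $\lambda_k$. This proves $l\le T(n,d)$.

Now return to the original $F$. Since it is affine near zero, there is a $g_1>0$ such that $F$ or $F/g$ varies by a factor at most $2$ on $(0,g_1]$. Given $g_k$, let $g_{k+1}$ be the first point at which both $F$ and $F/g$ have changed from their values at $g_k$ by a factor at least $2R$. Stop if there is no such point.

The points obtained form a chain, so there are at most $T(n,d)$ of them. On each resulting interval, including the unbounded one, one of the two monotone functions varies by a factor at most $2R$. Dividing each interval into at most $2n^2+1$ parts reduces this factor to $2$. ∎

To apply the lemma we use the *max central path* of [2]:

$$\hat s_i(g)=\max\{s_i:\ s\text{ feasible},\ (x^*)^Ts\le g\},\qquad \hat x_i(g)=\max\{x_i:\ x\text{ feasible},\ (s^*)^Tx\le g\}.$$

These functions are finite, concave and piecewise linear. A strictly feasible pair is *near the central path* if $\|(x_is_i/\mu-1)_{i=1}^n\|_2\le1/6$, where $\mu=x^Ts/n$. In our notation, Lemma 1.2 and Theorem 1.4 of [2] give the following.

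**Theorem 4 ([2])** *(a) For all $\mu>0$ and all $i$, we have $\hat s_i(n\mu)/(2n)\le s_i(\mu)\le\hat s_i(n\mu)$. The same holds for $x$.*

*(b) Start the subspace layered least squares method near the central path, at parameter $\mu_0$. Let $0<\eta\le1$. Suppose that, for each $i$, a continuous piecewise linear function with at most $L$ pieces lies between $\eta\hat s_i$ and $\hat s_i$ on $[0,n\mu_0]$. Then the method returns a strictly complementary optimal pair in $O(n^{1.5}L\log(n/\eta))$ iterations, each using a number of arithmetic operations polynomial in $n$. The same holds with $\hat x$ in place of $\hat s$.*

We can now state the main theorem. Recall that $x_i(\mu)=\mu/s_i(\mu)$, so a nearly constant $x_i$ means a slack nearly proportional to $\mu$.

**Theorem 5** *Let $A$ be admissible, let $d=\min(m,n-m)$, and let $b,c$ be any real vectors for which (1) and (2) are strictly feasible. Then $(0,\infty)$ can be divided into $O(n^{4\log_2d+6})$ intervals with the following property. On each interval, and for each $i$, either $s_i(\mu)$ or $x_i(\mu)$ varies by a factor at most $8n^2$. The implied constant is absolute.*

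PROOF. Suppose first that $d=m$, and let $V$ be the row space of $A$. Write $s=s^*+v$. The set defining $\hat s_i(g)$ becomes

$$\{v\in V:\ v\ge-s^*,\ (x^*)^Tv\le g\}. \tag{10}$$

Compare it with

$$\{v\in V:\ -s_j^*\le v_j\le g/x_j^*\text{ for all }j\}, \tag{11}$$

where $g/0=\infty$. If $x_j^*>0$, then $s_j^*=0$ and so $v_j\ge0$. Therefore (10) is contained in (11). Also, (11) scaled by $1/n$ is contained in (10). Let $F(g)$ be the supremum of $v_i$ over (11). Then

$$\frac{s_i^*+F(g)}n\le\hat s_i(g)\le s_i^*+F(g). \tag{12}$$

In particular $F$ is finite. By the monotonicity of $F$ and $F/g$, it is either identically zero or everywhere positive. In the first case $\hat s_i$ is constant.

In the second case take the intervals of Lemma 7, and make one more cut to separate the range where $F\le s_i^*$ from the rest. In that range $s_i^*+F$ varies by a factor at most $2$. In the rest it lies between $F$ and $2F$. By (12), we obtain $O(n^2T(n,d))$ intervals such that

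$$\hat s_i(g)\ \text{ or }\ \hat s_i(g)/g\ \text{ varies by a factor at most $4n$ on each.} \tag{13}$$

Put $g=n\mu$. By Theorem 4(a), $s_i(\mu)$ or $s_i(\mu)/\mu$ varies by a factor at most $8n^2$ on each corresponding interval. The common refinement over all $i$ has $O(n^3T(n,d))$ intervals.

If $d=n-m$, exchange $x$ and $s$ and take $V$ to be the nullspace of $A$, which is admissible by Theorem 1. ∎

**Theorem 6** *Under the hypotheses of Theorem 5, start the subspace layered least squares method at any pair near the central path. It finds an exact optimal pair and the optimal partition in $O(n^{4\log_2d+7})$ iterations.*

PROOF. By symmetry we may assume $d=m$. Restrict the intervals in (13) to $[0,n\mu_0]$, and interpolate $\hat s_i$ linearly between their endpoints. The interpolant is at most $\hat s_i$ by concavity. In either alternative of (13), it is at least $\hat s_i/(4n)$. Apply Theorem 4(b) with $\eta=1/(4n)$ and $L=O(n^2T(n,d))$. ∎

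The method does not need to know the order or the signs that make the minors of $A$ nonnegative.

Our last result shows that the exponent in Theorem 5 has the right order. The example doubles in size at each level while its number of breakpoints is multiplied by a large factor. This general scheme is familiar from parametric shortest paths [4].

**Theorem 7** *Let $D\ge1$ and $k\ge2$ be integers, and let $R>1$. There is a strictly feasible problem with admissible $A$, with $m\le3\cdot2^D$ and $n\le(2k+3)2^D$, and an index $i$ with the following property. Any division of $(0,\infty)$ into intervals on each of which $s_i(\mu)$ or $x_i(\mu)$ varies by a factor at most $R$ has more than $(4k)^D/2$ intervals.*

PROOF. Here $t$ denotes a large real number. We describe problem (2) on a complete binary tree of height $D$, treating the root as a left child. Put $\delta_h=(4k)^{-h}$.

A vertex $u$ of height $h\ge1$ has variables $z_{u,\theta}\ge0$. The index $\theta$ ranges over the multiples of $\delta_h$ in $[-\delta_{h-1}/2,\delta_{h-1}/2]$. We use the even multiples if $u$ is a left child, and the odd multiples otherwise. A leaf has one nonnegative variable. The *output* $o(u)$ of a vertex is the sum of its variables. If $u$ has left child $u'$ and right child $u''$, impose

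$$\sum_\theta t^{\theta}z_{u,\theta}=o(u'),\qquad \sum_\theta t^{-\theta}z_{u,\theta}=o(u'').$$

Bound the variable of each right leaf by $1$, using a slack variable. Add a variable $x_i$ equal to the output of the root. The objective is to minimize the sum of the variables of the left leaves.

The bounds on $m$ and $n$ follow by counting. The equations are independent, as one sees by working upward from the leaves. The optimal value is zero. A positive feasible point is obtained by assigning small values from the root downward. The sublevel sets are bounded, so (1) is strictly feasible as well.

We next check admissibility. The matrix with columns $(t^{-\theta},1,t^\theta)^T$ is totally positive [9]. Appending an identity matrix and using Theorem 1, we see that the space of tuples $(o(u),o(u'),o(u''),z_u)$ at one vertex is admissible. At a leaf, the homogeneous equations relating its output, its variable and its slack (if any) define a line, which is also admissible. The nullspace of $A$ is assembled from these spaces by repeatedly identifying a coordinate of one space with a coordinate of another, and then dropping that coordinate.

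This operation preserves admissibility here. By Lemma 1(a), we may take both spaces to be nonnegative, with the shared coordinate last in the first space and first in the second. That coordinate vanishes identically in neither space. Choose matrices with nonnegative maximal minors in which its column is the last unit vector and the first unit vector, respectively. Overlap the two matrices in this column and in the row of its nonzero entry. The result represents the combined space, and each of its nonzero maximal minors is a product of maximal minors of the two matrices. The shared coordinate is determined by the others, so dropping it preserves the rank.

Now set $g=t^\lambda$ with $-1\le\lambda\le1$. Up to factors independent of $t$ and $\lambda$, we may replace the bound $g$ on the objective by a bound $g$ on each left leaf. Up to such factors, let $t^{\xi_h}$ and $t^{\zeta_h}$ be the largest outputs of a left and a right subtree of height $h$. Then $\xi_0=\lambda$ and $\zeta_0=0$. Any smaller output is attainable by scaling. So a vertex with index set $\Theta$, whose children have exponents $\xi$ and $\zeta$, has exponent

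$$\max_{\theta\in\Theta}\min(\xi-\theta,\zeta+\theta)=\frac{\xi+\zeta}2-\operatorname{dist}\left(\frac{\xi-\zeta}2,\Theta\right).$$

Put $e_h=(\xi_h-\zeta_h)/2$. By induction, $|e_h|\le\delta_h/2$ and

$$\xi_h+\zeta_h=\xi_{h-1}+\zeta_{h-1}-\delta_h,\qquad e_h=\delta_h/2-\operatorname{dist}(e_{h-1},2\delta_h\mathbb Z).$$

Each time $e_{h-1}$ crosses its range, $e_h$ crosses its own range $4k$ times, with slope $\pm1/2$ in $\lambda$. Since $\xi_D=\lambda/2+e_D$ plus a constant, $\xi_D$ has $(4k)^D$ pieces, of slopes alternately $0$ and $1$.

Take every second endpoint of these pieces. This gives $(4k)^D/2+1$ values of $\lambda$, along which $\xi_D$ strictly increases and $\xi_D-\lambda$ strictly decreases. By Theorem 4(a), $x_i(t^\lambda/n)$ equals $t^{\xi_D}$ up to factors independent of $t$. For large $t$, both $x_i$ and $s_i$ therefore change by a factor greater than $R$ between any two of these values. No two of them can lie in the same interval. ∎

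## 5 Remarks

Taking $k=2^D$ in Theorem 7 gives $n^{\Omega(\log n)}$ pieces. Fixing $D$ and letting $k$ grow gives $\Omega(n^D)$ pieces, with $D\ge\log_2d-2$. Thus the best coefficient of $\log_2d$ in the exponent of Theorem 5 lies between $1$ and $4$. We have not determined it.

Admissibility is preserved when a column is repeated with either sign. It is also preserved when an upper bound is placed on a variable of (2), since the new slack repeats a coordinate of the nullspace with the opposite sign. Theorems 5 and 6 therefore apply, with the enlarged dimensions, to weighted $\ell_1$ fitting by any Chebyshev system or spline space. We make no claim for the usual formulation of minimax fitting, whose extra row can destroy admissibility.

The same two operations produce the auxiliary problems in the initialization scheme of [7, Theorem 1.7]. That scheme needs the piecewise linear approximations of $\hat x_i$ on all of $[0,\infty)$, for problems that are feasible but perhaps not strictly so. Our proof of (13) needs only an optimal pair whenever $\hat x_i$ is finite, and an identically infinite $\hat x_i$ counts as one piece in [7]. On the last interval one uses a ray with the asymptotic slope. The starting point and strict feasibility can thus be dispensed with, at a total cost of $n^{O(\log n)}$ arithmetic operations.
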